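# Relevant Features under Arbitrary Correlations: Selection in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the $k$ binary features, out of $d$, on which a stochastic label depends is believed to require super-polynomial time for $k=\Theta(\log d)$. We show that a small perturbation of the instance removes this difficulty, however the features are correlated. Take any feature distribution and any conditional probability table for the label. Mix the former with the uniform distribution at weight $\sigma$, and perturb each entry of the latter by independent uniform noise of order $\sigma$. The joint distribution moves by at most $2\sigma$ in total variation. We give an algorithm that then recovers the relevant features exactly, with probability $1-\delta$, in time $\mathrm{poly}(d,2^k,1/\sigma,1/\delta)$ and from $\mathrm{poly}(\log d,2^k,1/\sigma,1/\delta)$ samples.

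With polynomially many samples in $d$, the uniform component can be replaced by any unknown source in which every feature retains a constant amount of randomness given its predecessors. The algorithm reweights the samples to orthogonalize a list of parities, doubles their degree in each round, and selects among them using deliberately noisy Fourier coefficients. We also prove that no rule based on marginals of a fixed order has the same guarantee.

## I. Introduction

A basic goal in feature selection is a procedure that is fast and provably finds a subset with small classification error. Heidari, Sreedharan, Shamir and Szpankowski [1] pose this problem for correlated features and stochastic labels. They build a Fourier expansion by orthogonalizing the parities and derive from it a measure whose maximizer is asymptotically optimal. Their guarantee needs a search over all $\binom dk$ subsets. Their practical algorithm examines only subsets of a fixed size and has no such guarantee.

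A worst-case solution is unlikely, since the problem contains learning sparse parities with noise. In this work we ask whether hard instances survive a slight perturbation, in the sense of smoothed analysis [6]. For uniform features the answer is simple: a random change in the label's table correlates every relevant feature with the label, and no irrelevant one. With correlated features this argument fails. Irrelevant features can imitate relevant ones in all statistics of any fixed order, even after the perturbation. We show that the problem is nevertheless solvable in polynomial time.

### A. Main Contributions

*1) Polynomial smoothed complexity:* Suppose the label depends on $k$ binary features. For every feature distribution and every table, after the perturbation described above, these features are found in time $\mathrm{poly}(d,2^k,1/\sigma,1/\delta)$ (Theorem 1). This is polynomial for $k=O(\log d)$ even when $\sigma=1/\mathrm{poly}(d)$. The sample size is polylogarithmic in $d$ when the other parameters are fixed.

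*2) Unperturbed features:* Perturbing the table alone suffices when a non-negligible part of the population is a Santha–Vazirani source (Theorem 2). This covers Bayesian networks of any in-degree with conditional probabilities bounded away from zero, and any distribution observed through a binary symmetric channel of constant crossover probability. The structure of the source is neither given nor learned.

*3) A search that keeps the perturbation random:* A genericity argument applies to statistics chosen in advance, whereas an efficient search chooses its statistics from the data. We add noise to the Fourier coefficients and show that each round of the search uses up only a controlled part of the randomness of the perturbation (Theorem 3).

*4) Limits of fixed-depth search:* For every fixed $t$, the marginals of order $t$ do not identify the relevant features of all smoothed instances with $k=\lceil 5t\log_2 d\rceil$ (Proposition 2).

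### B. Related Works

Worst-case algorithms for learning a function of $k$ unknown variables take time $d^{\Omega(k)}$ even for uniform features; see [2], [3]. Statistical-query algorithms cannot avoid this [4], and there is cryptographic evidence of hardness for general distributions [5]. The sample complexity without a time constraint is determined, for deterministic labels, in [11].

The closest results are smoothed. Kalai, Samorodnitsky and Teng [7] obtain polynomial time for product distributions with randomly perturbed means. Chandrasekaran and Klivans [8] treat Markov random fields with a perturbed external field, by first learning the graph. Both leave the label unchanged, so their models and ours are incomparable. They need a structured feature distribution and, for $k=\Theta(\log d)$, a constant perturbation of each coordinate. We allow any starting distribution and an inverse-polynomial change in total variation, but we also perturb the label. Generic coefficients have been used with uniform features in [9], [10]. We know of no earlier polynomial-time guarantee for $k=\Theta(\log d)$ with unstructured correlations and noisy labels.

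Markov blanket algorithms are usually analyzed with an independence oracle under a faithfulness assumption [13]. Faithfulness holds for almost all parameters [12], but its quantitative form can fail on a large set of them [14].

Several ingredients of our algorithm have precedents. Growing a list of parities and pruning it by Parseval's identity is the method of [7]. Combining survivors in pairs goes back to [15], and orthogonalized parities are taken from [1]. Samples are reweighted to decorrelate features in [16]. Adding noise to limit what an adaptive procedure learns is the main idea of adaptive data analysis [17], [18]. There the protected object is the sample; here it is the perturbation of the model.

**Notations:** Logarithms are in base 2. We write $x^J$ for the restriction of $x\in\{-1,1\}^d$ to $J\subseteq[d]$, and $\chi_S(x)=\prod_{i\in S}x_i$ for the parity of $S$. The uniform distribution is $U$, and $\hat h(S)=\mathbb E_U[h\chi_S]$. Inequalities between distributions are pointwise. Drawing a Gaussian variable and arithmetic on reals count as unit operations.

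## II. Orthogonalization by Reweighting

### A. Conditions on the Features

Let $D_X$ be the distribution of the features and $J$ the set to be found.

**Definition 1.** Let $0<\alpha\le1/2$. Given a distribution and an ordering of the features, a feature is *$\alpha$-unpredictable* if it takes each value with probability at least $\alpha$, conditioned on any possible values of the features before it.

We use one of the following conditions, where $0<\rho\le1$.

- **(U)** $D_X\ge\rho U$. In this case we set $\alpha=1/2$.
- **(A)** $D_X\ge\rho Q$ for a distribution $Q$ under which, in some ordering, all features are $\alpha$-unpredictable [19]. Both $Q$ and the ordering are unknown.
- **(B)** Under $D_X$ and in the given ordering, the features in $J$ are $\alpha$-unpredictable. The other features are unrestricted. In this case we set $\rho=1$.

Condition (U) is a special case of (A). We treat it separately because it allows fewer samples.

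### B. Orthogonalization

Fix a family $\mathcal C$ of candidate sets and a batch $x(1),\dots,x(n)$ drawn independently from $D_X$. Define
$$\mathcal W=\Big\{w\in\mathbb R^n:\ 0\le w_i\le\frac{2}{\rho n},\ \sum_iw_i=1\Big\},\qquad \langle h,h'\rangle_w=\sum_iw_i\,h(x(i))\,h'(x(i)).$$
A *test* is a linear functional $\lambda(h)=\sum_ia_ih(x(i))$ attached to a set in $\mathcal C$. It plays the role of a Fourier coefficient. Tests are computed without the labels, as follows.

*Under (U)*, find by linear programming the $w\in\mathcal W$ that minimizes $\max_{S\ne T}|\langle\chi_S,\chi_T\rangle_w|$ over $S,T\in\mathcal C$. Attach to each $T$ the test $\langle\cdot,\chi_T\rangle_w$.

*Under (A) or (B)*, order the sets as in [1]: $T\prec S$ if the largest element of $S\triangle T$ lies in $S$. A *layer* is specified by a family $\mathcal A\subseteq\mathcal C$ and a vector $w\in\mathcal W$. Apply the Gram–Schmidt process to $(\chi_T)_{T\in\mathcal A}$, in the order $\prec$, with respect to $\langle\cdot,\cdot\rangle_w$. Let $\tilde\psi_T$ be the residuals and $\psi_T$ their normalizations, with $\psi_T=0$ if the residual has norm zero. The layer attaches to $T$ the test $\langle\cdot,\psi_T\rangle_w$. If $\mathbf G_{\mathcal A}(w)$ is the Gram matrix of these parities, then
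$$\langle\chi_T,\psi_T\rangle_w=\|\tilde\psi_T\|_w\le1,\qquad \det\mathbf G_{\mathcal A}(w)=\prod_{T\in\mathcal A}\|\tilde\psi_T\|_w^2. \tag{1}$$

The first layer uses $\mathcal C$ and uniform weights. Then set $\mathcal A=\mathcal C$ and repeat the following until $\mathcal A$ is empty.

1. Find $w\in\mathcal W$ with $\det\mathbf G_{\mathcal A}(w)\ge2^{-|\mathcal A|}\max_{w'\in\mathcal W}\det\mathbf G_{\mathcal A}(w')$, and record the layer $(\mathcal A,w)$.
2. Delete from $\mathcal A$ the $\lceil|\mathcal A|/2\rceil$ sets with the largest residual norms.

Step 1 approximately maximizes the concave function $\log\det$ over a polytope, which takes polynomial time [20].

**Proposition 1.** *Let the sets in $\mathcal C$ have at most $t$ elements, and let $M\ge2$ and $\delta\le1/2$. For a sufficiently large absolute constant $C_0$, assume that*

- *under (U), $\rho n\ge C_0M^2\log(|\mathcal C|/\delta)$;*
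- *under (A) or (B), $|\mathcal C|\le M$ and $\rho n\ge C_0\alpha^{-2t}(M+\log(1/\delta))$.*

*There are at most $3|\mathcal C|$ tests, and each has $\sum_ia_i^2\le2/(\rho n)$. With probability at least $1-\delta$ the batch is* good, *meaning that:*

*(i) any collection of at most $M$ tests satisfies $\sum_\lambda\lambda(h)^2\le(2+\log M)\|h\|_\infty^2$ for every $h$;*

*(ii) every $S\in\mathcal C$ with $S\subseteq J$ has a test with $\lambda(\chi_S)\ge\alpha^t/4$.*

The proof is in Appendix A. Neither (i) nor (ii) involves $\rho$, and this is the purpose of reweighting. The constants in (i) and (ii) are paid in every round of our search, whereas $1/\rho$ is paid once, in the sample size.

## III. Feature Selection in Smoothed Statistics

### A. Problem Formulation

We observe independent samples of $(X,Y)\sim D$, where $X\in\{-1,1\}^d$ and $Y\in\{-1,1\}$. Write $\eta(x)=\mathbb E[Y|X=x]$. The loss of a subset $T$ is its Bayes error,
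$$L_D(T)=\min_h\mathbb P\{Y\ne h(X^T)\}.$$
If $\eta$ depends only on $x^J$, then $J$ minimizes the loss over all subsets.

Let $0<\sigma\le1$. Throughout, $\xi:\{-1,1\}^k\to\mathbb R$ is a random table whose entries are independent and uniform on $[-\sigma,\sigma]$.

**Definition 2 (Smoothed Instance).** An instance consists of a distribution $P$ on $\{-1,1\}^d$, a set $J$ of $k\ge1$ features, and a table $f:\{-1,1\}^k\to[-1,1]$. Its *$\sigma$-smoothing* is the random distribution $D$ with
$$D_X=(1-\sigma)P+\sigma U,\qquad \eta(x)=(1-\sigma)f(x^J)+\xi(x^J).$$

The instance is fixed first. The table $\xi$ is then drawn once and is not revealed. The feature distribution and each conditional distribution of the label move by at most $\sigma$ in total variation, so the joint distribution moves by at most $2\sigma$.

Our algorithms know the numerical parameters and which condition of Section II-A holds. Probabilities are over $\xi$, the samples and the algorithm's own randomness.

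### B. Selection in Polynomial Time

**Theorem 1.** *There is an algorithm that, for every instance $(P,J,f)$, given samples from its $\sigma$-smoothing, outputs $J$ with probability at least $1-\delta$. It uses $\mathrm{poly}(\log d,2^k,1/\sigma,1/\delta)$ samples and $\mathrm{poly}(d,2^k,1/\sigma,1/\delta)$ time.*

This is the case (U), with $\rho=\sigma$, of part (b) of the next theorem.

**Theorem 2.** *Fix a set $J$ of $k$ features, a distribution $D_X$ satisfying (U), (A) or (B), and any function $\eta_0:\{-1,1\}^d\to[-1+\sigma,1-\sigma]$. Let*
$$\eta(x)=\eta_0(x)+\xi(x^J). \tag{2}$$

*(a) There is an algorithm that, with probability at least $1-\delta$, outputs a set $\hat J$ of $k$ features with $L_D(\hat J)\le L_D(J)+\epsilon$.*

*(b) If $\eta_0$ depends only on $x^J$, and (U) or (A) holds, there is an algorithm that outputs $J$ with probability at least $1-\delta$.*

*The time and sample size are polynomial in $d,\alpha^{-k},1/\rho,1/\sigma,1/\delta$ and, in (a), $1/\epsilon$. Under (U), $d$ can be replaced by $\log d$ in the sample size.*

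**Remark 1.** The form of the bound in Theorem 1 is needed. If $P=U$ and $f=0$, the labels are independent fair signs until two samples agree on $J$, so $2^{\Omega(k)}$ samples are necessary. Also, $o(1/\sigma)$ samples cannot distinguish an instance from its smoothing. A running time polynomial in $\log(1/\sigma)$ would therefore learn noisy parities of size $O(\log d)$ in polynomial time.

### C. Limits of Fixed-Depth Search

The perturbation need not reveal $J$ through low-order statistics.

**Proposition 2.** *Let $\sigma\le1/2$, $k>2t$ and $N=\sum_{i\le t}\binom di$. Consider any rule whose input is the exact distribution of $(X^S,Y)$ for every $|S|\le t$. There is an instance on whose $\sigma$-smoothing the rule outputs $J$ with probability at most*
$$\binom dk^{-1}+10N^2\sqrt k\,2^{-k/2}.$$

For fixed $t\ge1$ and $k=\lceil5t\log d\rceil$, the bound tends to zero as $d\to\infty$. The proof is in Appendix C.

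## IV. Proposed Algorithm

### A. Noisy Doubling Search

We first compute a short list that contains $J$. Let $d^*=\log(2d)$ under (U), and $d^*=d$ under (A) or (B). For a sufficiently large absolute constant $C$, set
$$m=\Big\lceil C\Big(k\log\frac1\alpha+\log\frac{d^*}{\sigma\delta}\Big)\Big\rceil,\quad n=\Big\lceil\frac{2^{14m}}\rho\Big\rceil,\quad l_0=\Big\lceil\frac m4\Big\rceil,\quad R=\lceil\log k\rceil. \tag{3}$$

> **Algorithm 1: Noisy Doubling Search**
>
> Set $\mathcal L=\emptyset$, call `Search`$(0,l_0,\{\{1\},\dots,\{d\}\})$, and output $\mathcal L$.
>
> **Procedure** `Search`$(r,l,\mathcal C)$:
>
> 1. Draw $n$ fresh samples and compute the tests for $\mathcal C$ as in Section II-B.
> 2. For each test compute $\hat\lambda=\sum_ia_iy(i)$. Set $\theta=m+\log|\mathcal C|$.
> 3. For each *level* $j=l+1,\dots,m$:
>    - Draw a fresh $Z\sim N(0,1)$ for each test. The test *passes* if $|\hat\lambda+2^{-j}Z|\ge\theta2^{-j}$.
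>    - Let $\mathcal F$ be the family of sets having a test that passes. If $\mathcal F$ is empty or $|\mathcal F|>2^{3m}$, go to the next level.
>    - If $r=R$, add the $k$-element members of $\mathcal F$ to $\mathcal L$. Otherwise call `Search`$(r+1,j,\{T\cup T':T,T'\in\mathcal F\})$.

**Theorem 3.** *In the setting of Theorem 2, with $\eta_0$ arbitrary, Algorithm 1 outputs at most $2^{4m}$ sets. With probability at least $1-\delta$, one of them is $J$. It uses at most $2^mn$ samples and $\mathrm{poly}(d,2^m,1/\rho)$ time.*

The proof is in Appendix B, and the idea is as follows. If $\mathcal C$ were fixed in advance, the perturbation would keep the coefficient of each candidate $S\subseteq J$ away from zero, by (ii). Few other coefficients could be large, by (i). But the next family depends on $\xi$, and so do its tests, which may then cancel the very coefficients we need.

The added noise prevents this. By (i), observing the relevant tests with noise of size $\nu$ leaves the coefficient of $\chi_S$ in the perturbation uncertain at a scale close to $\nu$. This uncertainty serves as a fresh perturbation in the next round. A round with sets of size $t$ shrinks the scale by about $\alpha^t$. Since the sizes double, these factors multiply to $\alpha^{O(k)}$.

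### B. Selection from the List

*Proof of Theorem 2:* Run Algorithm 1 and suppose that $J\in\mathcal L$. Draw a fresh validation sample.

(a) Output the $T\in\mathcal L$ whose best classifier has the least empirical error. There are at most $|\mathcal L|2^{2^k}$ classifiers in all. By Hoeffding's inequality, $O(\epsilon^{-2}(2^k+\log(|\mathcal L|/\delta)))$ samples estimate all their errors within $\epsilon/2$, with probability $1-\delta$. This gives the claim.

(b) Given all entries of $\xi$ but one, $\hat\eta(J)$ is uniform on an interval of length $2\sigma2^{-k}$. Hence $|\hat\eta(J)|\ge\delta\sigma2^{-k}$ with probability at least $1-\delta$.

Let $T\ne J$ have $k$ elements, and let $h$ be a function of $x^T$. Then $\hat h(J)=0$, so $|\eta-h|\ge|\hat\eta(J)|$ at some value of $x^{J\cup T}$. That value has probability at least $\rho\alpha^{2k}$. Therefore
$$\mathbb E(Y-h)^2-\mathbb E(Y-\eta)^2=\mathbb E(\eta-h)^2\ge\Delta:=\rho\alpha^{2k}(\delta\sigma2^{-k})^2.$$

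Output the $T\in\mathcal L$ with the least empirical squared error over $[-1,1]$-valued functions of $x^T$. Round the values of these functions to a grid of mesh $\Delta/32$ and apply Hoeffding's inequality. It follows that $O(\Delta^{-2}(2^k\log(1/\Delta)+\log(|\mathcal L|/\delta)))$ samples estimate all squared errors within $\Delta/3$, with probability $1-\delta$. The output is then $J$.

Finally, replace $\delta$ by $\delta/3$. The resource bounds follow from $2^m=\mathrm{poly}(\alpha^{-k},d^*,1/\sigma,1/\delta)$. ∎

## V. Concluding Remarks

The polynomials above have large degree, and we make no claim about practical performance. The proof uses a continuous perturbation of the table, so it does not cover deterministic labels. Some condition on the features is needed for exact recovery, since a relevant feature may have an exact copy. We do not know whether Theorem 2(a) holds with no condition on the features.

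## Appendix A
## Proof of Proposition 1

Every test has the form $\langle\cdot,\psi\rangle_w$ with $\|\psi\|_w\le1$. Hence $\sum_ia_i^2\le\max_iw_i\le2/(\rho n)$. Since $\mathcal A$ is at least halved at each step, there are at most $3|\mathcal C|$ tests and at most $2+\log|\mathcal C|$ layers.

Under (U) or (A), write $D_X=\rho Q+(1-\rho)Q'$, with $Q=U$ in the first case. Call a sample *marked* if it was drawn from $Q$. Except with probability $e^{-\rho n/8}\le\delta/2$, at least $\rho n/2$ samples are marked. The uniform weights $w^*$ on the marked samples then belong to $\mathcal W$.

*Condition (U).* For $S\ne T$, the quantity $\langle\chi_S,\chi_T\rangle_{w^*}$ is an average of independent fair signs. Except with probability $2|\mathcal C|^2e^{-\rho n/(4M^2)}\le\delta/2$, all these averages are at most $1/M$ in absolute value. The same then holds for the minimizer $w$. The Gram matrix of at most $M$ parities therefore has operator norm at most 2, which gives (i). Property (ii) holds because $\langle\chi_S,\chi_S\rangle_w=1$.

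*Conditions (A) and (B).* Property (i) is Bessel's inequality, summed over the layers. For (ii) we need a lemma.

**Lemma 1.** *Suppose the features in $S$ are $\alpha$-unpredictable under $Q$, and let $\prec$ be defined by the same ordering of the features. If $p=\chi_S+\sum_{T\prec S}c_T\chi_T$, then $Q\{|p|\ge1\}\ge\alpha^{|S|}$.*

*Proof:* We use induction on $|S|$. For $S=\emptyset$ we have $p=1$. Otherwise let $i$ be the last feature of $S$. No $T\prec S$ contains a feature after $i$. Thus $p=x_iq+q'$, where $q$ and $q'$ depend only on features before $i$, and $q$ has the form in the lemma for $S\setminus\{i\}$. At least one value of $x_i$ gives $|p|\ge|q|$, and that value has conditional probability at least $\alpha$. ∎

For a class of events of VC dimension $v$, a sample of size $O(\gamma^{-2}(v+\log(1/\delta)))$ estimates all their probabilities within $\gamma$, with probability $1-\delta/2$ [21]. The events $\{|p|\ge1\}$, for $p$ in the span of the candidate parities, are unions of two halfspaces in $\mathbb R^{|\mathcal C|}$. Their VC dimension is therefore $O(M)$. We apply this with $\gamma=\alpha^t/2$.

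Under (B), use Lemma 1 with $Q=D_X$. For each candidate $S\subseteq J$, the residual $\tilde\psi_S$ in the first layer has absolute value at least 1 on a fraction at least $\alpha^t/2$ of the batch. By (1), its test has $\lambda(\chi_S)\ge\sqrt{\alpha^t/2}\ge\alpha^t/4$.

Under (A), apply the same argument to the marked samples and the unknown ordering. For every $\mathcal A\subseteq\mathcal C$, orthogonalization in that ordering with weights $w^*$ gives squared residual norms of at least $\alpha^t/2$. The determinant does not depend on the ordering, so $\det\mathbf G_{\mathcal A}(w^*)\ge(\alpha^t/2)^{|\mathcal A|}$. Every layer recorded in Step 1 thus has
$$\prod_{T\in\mathcal A}\|\tilde\psi_T\|_w^2\ge(\alpha^t/4)^{|\mathcal A|}.$$
If a deleted set had residual norm below $\alpha^t/4$, so would more than half of $\mathcal A$. As all norms are at most 1, this contradicts the last inequality. Every candidate is eventually deleted, so (ii) follows from (1). ∎

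## Appendix B
## Proof of Theorem 3

Each iteration of Step 3 is identified by the increasing sequence of levels leading to it. There are therefore at most $2^m$ calls and at most $2^m$ iterations, which gives the resource bounds. It remains to show that $J$ is found.

By (3), $m\ge C$, and each of $k$, $k\log(1/\alpha)$, $\log d^*$, $\log(1/\sigma)$ and $\log(1/\delta)$ is at most $m/C$. All numerical inequalities below hold for large $C$. Every candidate family after the first has at most $2^{6m}$ members, and sets in round $r$ have size at most $2^r\le2k$. Hence Proposition 1 applies to each call, with $M=2^{6m}$, $t=2^r$ and failure probability $2^{-m}$. The constant in (i) is at most $7m$.

**Step 1: One path in the recursion.** For $0\le r\le R$, let $\mathcal B_r$ be the partition of $J$ into consecutive blocks of size $2^r$, the last of which may be smaller. Each block of $\mathcal B_{r+1}$ is a union of one or two blocks of $\mathcal B_r$, and $\mathcal B_R=\{J\}$. The family $\mathcal B=\bigcup_r\mathcal B_r$ has at most $2k-1$ distinct members.

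Consider the following path, which exists only in the analysis. In round $r$, examine the levels in order until $\mathcal B_r\subseteq\mathcal F$ for the first time, and enter the call made at that level. The path *fails* and stops in three cases:

- the batch is not good;
- the family $\mathcal F$ at the chosen level has more than $2^{3m}$ members;
- the levels run out.

By induction, $\mathcal B_r\subseteq\mathcal C$ whenever round $r$ is reached. If the path does not fail, then $J\in\mathcal L$. Each level is examined at most once along the path.

**Step 2: A Gaussian component.** Let $g_S$, for $S\in\mathcal B$, be independent $N(0,4^{-l_0})$ variables, independent of $\xi$. Set
$$\eta'=\eta+\sum_{S\in\mathcal B}g_S\chi_S.$$
Shifting $\xi$ by a fixed table $v$ changes its law by at most $\sum_z|v(z)|/(2\sigma)$ in total variation. Averaging over $g$, the laws of $\eta$ and $\eta'$ differ by at most
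$$\frac{2^k\sqrt{2k}\,2^{-l_0}}{2\sigma}\le\varepsilon_0:=\frac{4^k2^{-l_0}}\sigma.$$
In particular, the event $\mathcal E=\{\|\eta'\|_\infty\le1\}$ has probability at least $1-\varepsilon_0$. At a cost of $2\varepsilon_0$, it suffices to bound the probability that $\mathcal E$ holds and the path fails when the labels are generated by $\eta'$. On $\mathcal E$ we have $|g_S|\le\|\eta'-\eta\|_\infty\le2$.

**Step 3: An ideal path.** Call a test *active* if $|\lambda(h)|>2^{-2m}$ for some $h\in\{\eta\}\cup\{\chi_S:S\in\mathcal B\}$. This notion does not involve $g$. On a good batch, (i) shows that each such $h$ activates at most $7m2^{4m}$ tests. There are thus at most $M$ active tests in all, and
$$\sum_{\lambda\ \mathrm{active}}\lambda(h)^2\le7m\|h\|_\infty^2\qquad\text{for every }h. \tag{4}$$

The *ideal path* is defined as in Step 1, with two changes. Inactive tests never pass, and $\hat\lambda$ is replaced by $\lambda(\eta')$ for active tests. It uses no labels, so it is also defined outside $\mathcal E$.

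We couple the two paths on $\mathcal E$, one round at a time. Fix $\eta$, $g$ and the feature vectors of a good batch, and let $e_\lambda=\hat\lambda-\lambda(\eta')$. By Hoeffding's inequality,
$$\mathbb P\Big\{\max_\lambda|e_\lambda|>2^{-6m}\Big\}\le6|\mathcal C|\exp(-2^{-12m}\rho n/4)\le2^{-m},$$
where we used $\log|\mathcal C|\le2^m$. Also, over all tests and levels of the round,
$$\mathbb P\{\text{some }|Z|>\theta/2\}\le6m|\mathcal C|e^{-\theta^2/8}\le2^{-m}. \tag{5}$$
An inactive test has $|\lambda(\eta')|\le4k2^{-2m}\le2^{-m}$. Outside the two events above, it therefore does not pass.

For the active tests, the error vector $e$ has norm at most $\sqrt M\,2^{-6m}=2^{-3m}$. Given $e$, their noisy values at all levels are Gaussian on both paths, with the same covariance. The total variation distance between the two laws is at most $\frac12\|e\|_2(\sum_{j\le m}4^j)^{1/2}\le2^{-m}$. Hence the paths can be coupled to agree in this round, except with probability $3\cdot2^{-m}$.

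Now consider the ideal path on $\mathcal E$, outside the event in (5). A test that passes has $|\lambda(\eta')|\ge2^{-m}$. By (4), at most $7m4^m\le2^{3m}$ tests pass. So the first two kinds of failure together have probability at most $2\cdot2^{-m}$ per round. It remains to bound the probability that the ideal path runs out of levels. In doing so we do not condition on $\mathcal E$.

**Step 4: The remaining uncertainty.** Suppose the ideal path enters round $r$ with last examined level $l$, where $l=l_0$ if $r=0$. Let the history $\mathcal H$ consist of $\eta$, the feature vectors of all batches on the path including the current one, and the noisy values of the active tests examined in earlier rounds.

The feature vectors are independent of $g$. Each noisy value in $\mathcal H$ has the form
$$\lambda(\eta)+\sum_{S\in\mathcal B}g_S\lambda(\chi_S)+2^{-j}Z.$$
Here $Z$ is fresh, while the test, the level and the decision to examine it are determined by the preceding history. The likelihood of $g$ is therefore a product of Gaussian densities, and the law of $g$ given $\mathcal H$ is Gaussian.

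Given $\mathcal H$ and the other coordinates of $g$, the inverse variance of $g_S$ is
$$4^{l_0}+\sum_{j=l_0+1}^{l}4^j\sum_{\lambda\ \text{examined at level }j}\lambda(\chi_S)^2\le10m4^l, \tag{6}$$
by (4) with $h=\chi_S$.

Suppose the current batch is good. Each $S\in\mathcal B_r$ has a test with $\lambda(\chi_S)\ge\alpha^{2^r}/4$. This test is determined by $\mathcal H$, and it is active because $\alpha^{2k}/4>2^{-2m}$. By (6), its noisy value at any level has conditional density at most $4\alpha^{-2^r}2^l\sqrt{10m/(2\pi)}$. The probability that it does not pass at level $l+q$ is thus at most $11\theta\sqrt m\,\alpha^{-2^r}2^{-q}$.

Let $q_r$ be the number of levels examined in round $r$, increased by one if the levels run out. Set $q_r=0$ if the round is not reached or its batch is not good. There are at most $k\le m$ blocks. Moreover, $\theta\le7m$ for $r\ge1$ and $\theta\le7md^*$ for $r=0$. A union bound gives
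$$\mathbb P\{q_r>q\mid\mathcal H\}\le A_r2^{-q}\qquad(q=0,1,2,\dots), \tag{7}$$
where $A_0=d^*m^3/\alpha$ and $A_r=m^3\alpha^{-2^r}$ for $r\ge1$.

**Step 5: Combining the rounds.** By (7), $\mathbb P\{2^{q_r}>u\mid\mathcal H\}\le2A_r/u$ for all $u>0$. Hence
$$\mathbb E[2^{q_r/2}\mid\mathcal H]\le\int_0^\infty\min\{1,2A_r/v^2\}\,dv=\sqrt{8A_r}.$$
The history at round $r$ determines $q_0,\dots,q_{r-1}$, so these bounds multiply. Since $\sum_{r\le R}2^r\le4k$ and $R+1\le\log m+2$,
$$\prod_{r=0}^R8A_r\le d^*(8m^3)^{R+1}\alpha^{-4k}\le2^{m/4}.$$
If the levels run out, then $\sum_rq_r=m+1-l_0\ge3m/4$. By Markov's inequality, this has probability at most $2^{-3m/8}2^{m/8}=2^{-m/4}$.

Adding all contributions, the probability that $J\notin\mathcal L$ is at most
$$2\varepsilon_0+5(R+1)2^{-m}+2^{-m/4}\le\delta.\qquad∎$$

## Appendix C
## Proof of Proposition 2

Choose $J$ uniformly among the $k$-element sets. Let $a=1/(2N)$, and choose $u=(u_S)_{|S|\le t}$ uniformly from $[-a,a]^N$. Define
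$$D_X(x)=2^{-d}\Big(1+\chi_J(x)\sum_{|S|\le t}u_S\chi_S(x)\Big),\qquad \eta(x)=\tfrac12\chi_J(x)+\xi(x^J).$$
Since $k>t$, $D_X$ is a probability distribution, and $D_X\ge U/2$. As $\sigma\le1/2$, for each $(J,u)$ this is the $\sigma$-smoothing of an instance.

Let $|S|\le t$. Because $k>2t$, we have $\mathbb E[\chi_S(X)]=0$ for $S\ne\emptyset$. The input of the rule is therefore determined by
$$\Phi_S(u):=2\,\mathbb E[Y\chi_S(X)]=u_S+2\hat\xi(S)+2\sum_{|T|\le t}u_T\,\hat\xi(S\triangle T\triangle J),$$
where $\xi$ is viewed as a function on $\{-1,1\}^d$.

Put $\tau=\sqrt k\,2^{-k/2}$. We may assume $8N^2\tau<1$, since the claim is otherwise trivial. By Hoeffding's inequality and a union bound over the subsets of $J$, all coefficients of $\xi$ are at most $\tau$ in absolute value, except with probability $2e^{-k}\le2\tau$.

Fix $J$ and such a $\xi$. The affine map $\Phi$ satisfies $\|\Phi(u)-u\|_\infty\le3\tau$ on the cube $[-a,a]^N$. Its Jacobian determinant is at most $(1+2N\tau)^N$ in absolute value. For $\|c\|_\infty\le a-3\tau$, the map $u\mapsto c+u-\Phi(u)$ is a contraction of the cube into itself, so $c$ lies in the image of the cube. Consequently, the law of $\Phi(u)$ and the uniform law on the cube have common mass at least
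$$(1-6N\tau)^N(1+2N\tau)^{-N}\ge1-8N^2\tau.$$

For every $J$, the law of $\Phi(u)$ is thus within $10N^2\tau$ in total variation of a law that does not depend on $J$. The success probability of the rule, averaged over $(J,u)$, is at most $\binom dk^{-1}+10N^2\tau$. Some choice of $(J,u)$ gives at most this average. ∎
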